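# Sufficient dimension reduction beyond the root-$n$ rate based on a data-driven ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble estimator recovers the central subspace from the conditional means of a family of transformations of the response. We introduce a criterion that puts all such families on one scale, and use it to choose the family from the data. The resulting estimator finds the structural dimension $d$ and is root-$n$ consistent for every $d$. When the conditional distribution is singular it converges faster, and we prove matching lower bounds. For a link of smoothness $\beta$ we determine the optimal rate under every log-concave error distribution; for uniform or exponential errors it is $n^{-(2\beta+d)/(2\beta+2d)}$. We also determine the optimal rates under density jumps, vanishing variances and sharp class boundaries. Two standard simulation models have optimal rates $n^{-3/4}$ and $n^{-2}$ when $\beta=2$. All rates hold up to logarithmic factors, and one estimator attains them without knowing the model, the error distribution, $\beta$ or $d$.

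## 1. Introduction

Let $X$ be a $p$-dimensional predictor and $Y$ a response. Sufficient dimension reduction [Li (1991), Cook (1998)] looks for a few linear combinations of $X$ that carry all its information about $Y$. The target is the central subspace $\mathcal S_{Y|X}$, the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ on it. We write $d$ for its dimension, $B_0$ for a semiorthogonal basis matrix, $U=B_0^\top X$, and $P_u$ for the law of $Y$ given $U=u$. The error of an estimate $\hat{\mathcal S}$ is $\Delta(\hat{\mathcal S},B_0)$, the operator norm of the difference between the projections on $\hat{\mathcal S}$ and $\operatorname{span}(B_0)$.

The minimum average variance estimator of Xia et al. (2002) finds the directions in $E(Y|X)$. Zhu and Zeng (2006), Xia (2007) and Wang and Xia (2008) reached the whole central subspace by transforming the response. Yin and Li (2011) unified these methods: any sufficiently rich family $\mathfrak F$ of transformations yields an ensemble estimator, and theirs is root-$n$ consistent for $d\le3$. Ensembles have since been combined with conditional variance estimation [Fertl and Bura (2022)], metric-space responses [Zhang, Xue and Li (2024)] and neural networks [Tang and Li (2024)].

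Yin and Li left the choice of $\mathfrak F$ open. The obstacle was that prediction errors of different transformations are on different scales, and they suspected that a usable criterion would have to depend on the conditional distribution alone. They also suggested multiscale families for responses with discontinuities.

In this literature $n^{-1/2}$ serves as the best possible rate. Dalalyan, Juditsky and Spokoiny (2008) and Yuan et al. (2023) attain it for the mean subspace, the former up to logarithms. Lin et al. (2021) prove minimax bounds of this order. Ma and Zhu (2013) attain the efficiency bound when the conditional density is smooth and bounded away from zero. Yet the Fisher information is infinite for uniform or exponential errors. It is also infinite in the models

$$
Y=\frac{X_1}{0.5+(X_2+1.5)^2}+X_3\varepsilon,\qquad Y=(X_1+\cdots+X_4)^{-1}+0.2\,\varepsilon, \tag{1.1}
$$

with normal $\varepsilon$. These are Example 7.2 and Model D of Yin and Li (2011), who used the second to illustrate root-$n$ consistency.

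We show that in such models an ensemble chosen from the data beats the root-$n$ rate by a power of $n$, and we find the best power. Let the conditional law depend on $U$ through an unknown map of smoothness $\beta\ge1$. Suppose that shifting $u$ by $b$ changes $P_u$ by $\omega(b)$ in average squared Hellinger distance, and that this change is spread over a $k$-dimensional set of values of $u$. Under the conditions of Theorem 6.1, the optimal rate is, up to logarithmic factors,

$$
r_n=a_n^{1+k/(2\beta)},\qquad\text{where}\qquad n\,a_n^{k/\beta}\,\omega(a_n)=1. \tag{1.2}
$$

Theorem 6.2 proves this formula for every log-concave additive error and for the other models in the table.

| Model | $\omega(b)$ | $k$ | Optimal rate |
|---|---|---|---|
| Normal error | $b^2$ | $d$ | $n^{-1/2}$ |
| Log-concave error of Hellinger order $\alpha\in[1,2]$ | $b^\alpha$ | $d$ | $n^{-(2\beta+d)/(2\alpha\beta+2d)}$ |
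| Conditional density with a jump | $b$ | $d$ | $n^{-(2\beta+d)/(2\beta+2d)}$ |
| Vanishing variance, or sharp class boundary | $b$ | $d-1$ | $n^{-(2\beta+d-1)/(2\beta+2d-2)}$ |
| First model in (1.1) | $b$ | $2$ | $n^{-(\beta+1)/(\beta+2)}$ |
| Second model in (1.1), $\beta\ge2$ | $b^{1/2}$ | $0$ | $n^{-2}$ |

We know of no earlier determination of the optimal rate for the central subspace in these nonregular models. The closest results concern other parameters. Parametric models with singular densities have rate $n^{-1/\alpha}$ [Ibragimov and Has'minskii (1981), Chernozhukov and Hong (2004)]. Kao, Xu and Zhang (2024) and Compton and Valiant (2025) attain such rates for a center of symmetry without knowing the density. Jirak, Meister and Reiß (2014) estimate a regression function under one-sided errors. For $\alpha=1$, exponents of the form above are known for integral functionals of a boundary [Korostelev and Tsybakov (1993), Reiß and Selk (2017)].

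Section 2 introduces the criterion and Section 3 the estimator. Section 4 bounds its error, and Section 5 gives a lower bound for all estimators. Section 6 shows that the bounds meet, and Section 7 discusses their limits.

Throughout, $p$ is fixed and $1\le d<p$. We call $P=\{P_u:u\in\mathbb R^d\}$ the kernel and write $P_uf=\int f\,dP_u$. We put $H^2(P',P'')=\int(\sqrt{dP'}-\sqrt{dP''})^2$, $\ell=\lceil\log n\rceil$ and $L=\ell^3$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is taken sufficiently large.

## 2. Comparing families of transformations

Instead of predicting $f(Y)$ from $X$, we give every family the same task: to tell from $Y$ which of two neighboring values of $U$ produced it. The response may take values in any measurable space.

Let $D$ be the open unit ball of $\mathbb R^d$. A *local ensemble* is a bounded measurable function $F(u,y)$ that vanishes for $u\notin D$. Thus $F(u,\cdot)$ is a transformation of the response that may vary with $u$.

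**Definition 2.1.** The *gain* of $F$ at a shift $t\in\mathbb R^d$ is $G_t(F)=2M_t(F)-V_t(F)$, where

$$
M_t(F)=\int(P_{u+t}-P_{u-t})F(u,\cdot)\,du,\qquad V_t(F)=\int(P_{u+t}+P_{u-t})F^2(u,\cdot)\,du .
$$

The gain of a countable family $\mathfrak F$ of bounded functions is

$$
I_t(\mathfrak F)=\int_D\ \sup_{f\in\operatorname{span}\mathfrak F}\{2(P_{u+t}-P_{u-t})f-(P_{u+t}+P_{u-t})f^2\}\,du .
$$

To interpret this, draw $u$ uniformly from $D$, a random sign $S$, and $Y$ from $P_{u+St}$. Then $E\{S-F(u,Y)\}^2=1-G_t(F)/\{2\operatorname{vol}(D)\}$. The quantity being predicted is the same for all families. Contrasts of this kind are familiar from Nguyen, Wainwright and Jordan (2010) and Gutmann and Hyvärinen (2012), and the next lemma is the usual variational formula.

**Lemma 2.1.** *Both $G_t(F)$ and $I_t(\mathfrak F)$ are at most*

$$
I_t^*=\int_D\int\frac{(dP_{u+t}-dP_{u-t})^2}{dP_{u+t}+dP_{u-t}}\,du .
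$$

*If $\operatorname{span}\mathfrak F$ is dense in $L_2(P_{u+t}+P_{u-t})$ for each $u$, then $I_t(\mathfrak F)=I_t^*$.*

*Proof.* Fix $u$, and let $f^*$ be the density of $P_{u+t}-P_{u-t}$ with respect to $P_{u+t}+P_{u-t}$. The expression in braces equals $\|f^*\|^2-\|f-f^*\|^2$ in $L_2(P_{u+t}+P_{u-t})$. ∎

**Example 2.1 (Characteristic functions).** Let $Y=g(U)+\varepsilon$, with $g$ Lipschitz and $\varepsilon$ uniform on $[0,1]$. Let $\mathfrak F$ be a finite, linearly independent set of sines and cosines. Their conditional means are Lipschitz in $u$, and their second moment matrices are uniformly positive definite on bounded sets. Hence $I_t(\mathfrak F)=O(\|t\|^2)$. On the other hand, $I_t^*=2\int_D|g(u+t)-g(u-t)|\,du$ for small $t$, which is typically of order $\|t\|$. The fixed family retains a vanishing fraction of the available gain.

The gain is an integrated conditional expectation, so it can be estimated. A change of variables gives $G_t(F)=\int P_uZ_{t,F}(u,\cdot)\,du$, where

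$$
Z_{t,F}(u,y)=(2F-F^2)(u-t,y)-(2F+F^2)(u+t,y). \tag{2.1}
$$

## 3. Multiscale ensemble

### 3.1. Atoms

Fix a sequence $T_1,T_2,\ldots$ of real measurable functions of the response. For real $Y$ we take $T_1(y)=y$ and $T_2(y)=1/y$, with $T_2(0)=0$, followed by any others, such as further Box–Cox transformations. Let

$$
\psi_0=1,\qquad \psi_1(z)=\min\{1,(1+z)_+/2\},\qquad\psi_2(z)=\psi_1(-z),\qquad\psi_3(z)=(1-|z|)_+ .
$$

A *cube* is a set $Q=u_Q+(-h,h)^d\subseteq D$, with $h$ a power of 2 and $u_Q\in h\mathbb Z^d$. Its window is $\phi_Q(u)=\prod_i\psi_3\{(u_i-u_{Q,i})/h\}$. An *atom* is a local ensemble

$$
F(u,y)=\lambda\,\phi_Q(u)\,\psi_i\{q_1(u)\}\,\psi_{i'}\{2^jT(y)-q_2(u)\},
$$

where $|\lambda|\le1$, $j\in\mathbb Z$, $T$ is in the sequence, and $q_1,q_2$ are polynomials. Its *size* is the largest of $1/h$, $2^{|j|}$ and the absolute coefficients of $q_1,q_2$. The polynomials allow a narrow transformation to follow a curved singularity. A sum of atoms with disjoint cubes is bounded by 1, and its gain is the sum of their gains.

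An atom is *admissible* if its size is at most $2^{\ell^2}$, its degrees are at most $\log\ell$, and $T\in\{T_1,\ldots,T_\ell\}$. Round $\lambda$ and the coefficients toward zero to multiples of $2^{-3p\ell^2}$. This changes an admissible atom by at most $2^{-2p\ell^2}$ uniformly, and leaves a finite set $\mathcal A_n$ with $\log|\mathcal A_n|=o(L)$. We use the same construction in each working dimension below $p$.

### 3.2. Equalizing the design

We need no linearity or ellipticity condition on $X$. We assume the following, possibly after an affine change of coordinates.

(C1) *Distribution of $X$.* On $K=[-3,3]^p$, the predictor has a positive density that is Hölder of some order $s_0>p/2$.

Neither the density nor $s_0$ is known.

**Lemma 3.1.** *Under (C1), there is a randomized rule that selects $2N$ of the $n$ observations, with $N\asymp n/\ell^3$, whose joint law is within $o(1)$ in total variation of an i.i.d. sample with $X$ uniform on $K$ and the same law of $Y$ given $X$. The bound does not depend on that conditional law.*

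*Proof.* We may assume $1<s_0\le p$. Divide $K$ into $\nu^p$ congruent cubic cells, with $\nu=\lfloor(n/\ell^5)^{1/p}\rfloor$, and run $n'=\lfloor n/\ell^3\rfloor$ rounds. In each round, choose a cell uniformly and take its next $1+p\ell^2$ unused observations. These form one candidate $(X,Y)$ and $p$ batches of size $\ell^2$.

Let $\Pi(x,x')$ be the kernel of the projection on polynomials of degree at most $p$, in $L_2$ of the uniform law on the cell. It is bounded by a constant depending only on $p$. Let $e_i(x)$ be the average of $1-\Pi(x,X')$ over the $i$th batch, and put

$$
W(x)=1+\sum_{j=1}^p\prod_{i\le j}e_i(x).
$$

Keep the candidate with probability $W(X)/2$, truncated to $[0,1]$.

Suppose first that the sample is infinite, so that the rounds are independent. Let $q$ be the conditional density of $X$ on the cell relative to the uniform law. By (C1), $q-1=O(\nu^{-1})$ and $q-\Pi q=O(\nu^{-s_0})$ uniformly. The $e_i(x)$ are independent with mean $e(x)=1-\Pi q(x)=O(\nu^{-1})$. Therefore

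$$
EW(x)=\frac{1-e(x)^{p+1}}{\Pi q(x)}=\frac{1+O(\nu^{-s_0})}{q(x)} .
$$

By Hoeffding's inequality, all $|e_i(x)|\le1/4$ except with probability $O(e^{-c\ell^2})$. On that event no truncation occurs, and $W$ is always bounded.

It follows that a round keeps its candidate with probability $1/2+o(1)$, and that the kept predictors are i.i.d. with density $1+O(\nu^{-s_0})$ relative to the uniform law on $K$. The selection ignores the responses. Take the first $2N$ kept observations, with $N=\lfloor n'/6\rfloor$. Their squared Hellinger distance from the target law is $O(n\nu^{-2s_0})=o(1)$.

Finally, by Chernoff's bound, with probability tending to 1 at least $2N$ candidates are kept, each cell is asked for $O(\ell^4)$ observations, and each cell contains at least $c\ell^5$ of the first $n$ observations. So the finite sample suffices. ∎

### 3.3. The estimator

For a semiorthogonal matrix $B$ and a local ensemble $F$ of the same dimension, put

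$$
F^B(x,y)=F(B^\top x,y)\,I(\|x-BB^\top x\|\le1).
$$

Define $Z_{w,F^B}$ by (2.1), with $x,w\in\mathbb R^p$ in place of $u,t$. If $\|w\|\le1$, it vanishes for $x\notin K$.

At the population level, let $X$ be uniform on $K$. Put

$$
\mathcal V=E\{F^B(X-w,Y)^2+F^B(X+w,Y)^2\},
$$

and let $c_d$ be $6^{-p}$ times the volume of the unit ball of $\mathbb R^{p-d}$. A change of variables gives

$$
EZ_{w,F^B}=-\mathcal V\qquad\text{if }B_0^\top w=0,\text{ for every }B\text{ and }F, \tag{3.1}
$$

$$
EZ_{w,F^B}=c_dG_t(F),\quad\mathcal V=c_dV_t(F)\qquad\text{if }B=B_0,\ t=B_0^\top w. \tag{3.2}
$$

A positive mean is thus evidence that $w$ is not orthogonal to the central subspace.

At the sample level, let $\mathcal B_n$ be the union over $0\le j<p$ of $2^{-\ell^2}$-nets of the semiorthogonal $p\times j$ matrices, with $\log|\mathcal B_n|=O(\ell^2)$.

1. Apply Lemma 3.1 and split the result into two halves of size $N$, with sample means $E_1$ and $E_2$.

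2. Given $B\in\mathcal B_n$ and $t$, assign to each $F\in\mathcal A_n$ the score
$$
E_1Z-2(L\,E_1Z^2/N)^{1/2}-7L\|Z\|_\infty/N,\qquad Z=Z_{Bt,F^B}.
$$
Among collections of atoms with disjoint cubes, including the empty one, take one with the largest total score. Let $\hat F_{B,t}$ be its sum.

3. For $A,B\in\mathcal B_n$, where $B$ has at least one column, let $w$ be a unit vector orthogonal to $\operatorname{span}(A)$ that maximizes $\|B^\top w\|$. Reject $A$ if, for some such $B$ and some $\zeta\in\{2^{-i}:0\le i\le\ell^2\}$,
$$
E_2Z_{\zeta w,F^B}>15L/N,\qquad\text{where } F=\tfrac12\hat F_{B,\,\zeta B^\top w}.
$$

4. Let $\hat{\mathcal S}$ be the span of an unrejected $A$ with the fewest columns, or $\mathbb R^p$ if there is none. Put $\hat d=\dim\hat{\mathcal S}$.

We call $\hat{\mathcal S}$ the *multiscale ensemble*. Building an estimator from tests follows Birgé (1983), and learning a test function on half of the data follows Kübler et al. (2022) and Lundborg et al. (2024). In step 2 the shift lies in $\operatorname{span}(B)$, so the noise in $Z$ shrinks with $t$ along with its mean. Atoms can therefore be selected for shifts much too small for any one of them to detect in step 3.

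## 4. Consistency and convergence rate

We need one weak continuity condition, which allows jumps and poles.

(C2) *Conditional distribution.* For some $c,C>0$ and all semiorthogonal $p\times d$ matrices $B,B'$,
$$
\int_K\|P_{B^\top x}-P_{B'^\top x}\|_{\rm TV}\,dx\le C\|B-B'\|^c .
$$

Write $\|Z\|_2^2=\int P_uZ^2(u,\cdot)\,du$. The *learnable gain* is

$$
\Gamma_n(t)=\sup\sum_F\Big\{G_t(F)-\frac{L\|Z_{t,F}\|_2}{\sqrt N}-\frac{L^2\|Z_{t,F}\|_\infty}{N}\Big\},
$$

where the supremum is over collections of admissible atoms with disjoint cubes.

**Theorem 4.1.** *Suppose that (C1) and (C2) hold, that $2^{-\ell^2}\le\delta_n\le1$, and that $\Gamma_n(t)\ge L^2/N$ whenever $\delta_n/2\le\|t\|\le\delta_n$. Then*

$$
\Pr\{\hat d=d,\ \Delta(\hat{\mathcal S},B_0)\le2\delta_n\}\to1 .
$$

*The convergence is uniform over $B_0$ and over all kernels satisfying these conditions with the same constants.*

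*Proof.* By Lemma 3.1 we may take $X$ uniform on $K$. By (C2), replacing $B_0$ by its nearest point in $\mathcal B_n$ changes the law of the sample by $O(N2^{-c\ell^2})=o(1)$. So we may assume $B_0\in\mathcal B_n$ and prove the bound $\delta_n$.

Bernstein's inequality states that, with probability at least $1-2e^{-L}$,

$$
|E_iZ-EZ|\le(2L\,EZ^2/N)^{1/2}+L\|Z\|_\infty/N. \tag{4.1}
$$

We apply it to every $Z$ and $Z^2$ used in step 2 and, conditionally on the first half, to every statistic in step 3. There are $e^{o(L)}$ of these, so all the inequalities hold together with probability tending to 1.

Consider step 2 with $B=B_0$. Applied to $Z^2$, (4.1) gives

$$
|(E_1Z^2)^{1/2}-(EZ^2)^{1/2}|\le3\|Z\|_\infty(L/N)^{1/2}.
$$

Hence the score of each atom lies between

$$
EZ-4(L\,EZ^2/N)^{1/2}-14L\|Z\|_\infty/N\qquad\text{and}\qquad EZ .
$$

Here $EZ=c_dG_t(F)$, $EZ^2=c_d\|Z_{t,F}\|_2^2$ and $\|Z\|_\infty=\|Z_{t,F}\|_\infty$. There are at most $2^{d\ell^2}$ disjoint cubes, so rounding the atoms changes $\Gamma_n(t)$ by $o(1/N)$. Since gains add over disjoint cubes,

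$$
G_t(\hat F_{B_0,t})\ge\Gamma_n(t)-1/N. \tag{4.2}
$$

In step 3 we have $|Z|\le6$ and $EZ^2\le18\mathcal V$. Therefore

$$
|E_2Z-EZ|\le6(L\mathcal V/N)^{1/2}+6L/N\le\mathcal V+15L/N. \tag{4.3}
$$

By (3.1) and (4.3), $A=B_0$ is not rejected.

Now suppose that $A$ has fewer than $d$ columns, or has $d$ columns and error greater than $\delta_n$. For $B=B_0$ we have $\|B_0^\top w\|\ge\delta_n$, so some $\zeta$ makes $t=\zeta B_0^\top w$ satisfy $\delta_n/2\le\|t\|\le\delta_n$. From the identity

$$
G_t(\hat F/2)=G_t(\hat F)/2+V_t(\hat F/2)
$$

and (3.2), the test statistic has mean $c_dG_t(\hat F)/2+\mathcal V$. By (4.2) and (4.3), it is at least $\{c_d(L^2-1)/2-15L\}/N$. Hence $A$ is rejected. ∎

The next lemma is how we bound $\Gamma_n$ from below. For an atom $\Psi$, put

$$
\mu_t(\Psi)=\int(P_{u+t}+P_{u-t})\{y:\Psi(u,y)\ne0\}\,du .
$$

**Lemma 4.1.** *Let $0<\|t\|\le a\le b$ and $\mu>0$. Suppose that there are $m$ admissible atoms $\Psi$ with disjoint cubes, each satisfying*

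$$
M_t(\Psi)\ge c\mu\|t\|/b,\qquad\mu_t(\Psi)\le C\mu,\qquad|\Psi(u,y)-\Psi(u',y)|\le C\|u-u'\|/a. \tag{4.4}
$$

*If $N\mu a^2/b^2\ge L^3$, then $\Gamma_n(t)\ge c'm\mu\|t\|^2/b^2$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Take $F=\lambda\Psi$, with $\lambda=\min(1,c/C)\|t\|/b$. Since $V_t(\Psi)\le\mu_t(\Psi)$, we have $G_t(F)\ge c\lambda\mu\|t\|/b$. By (2.1),

$$
\|Z_{t,F}\|_\infty\le(4C+2)\lambda\|t\|/a,\qquad\|Z_{t,F}\|_2\le(C\mu)^{1/2}\|Z_{t,F}\|_\infty .
$$

The ratio of the two penalties to the gain is therefore at most a constant times

$$
\frac{Lb}{a(N\mu)^{1/2}}+\frac{L^2b}{aN\mu}\le L^{-1/2}+L^{-1}.
$$

This tends to 0. Summing over the atoms completes the proof. ∎

Our first application shows that the estimator is exhaustive and nearly root-$n$ consistent in every dimension.

**Corollary 4.1.** *Assume (C1) and (C2), and suppose that the laws of $T_1(Y),T_2(Y),\ldots$ determine the law of $Y$. Suppose there is no unit vector $v$ such that $P_u$ depends, for almost all $u\in D$, only on $u-vv^\top u$. Then, with probability tending to 1, $\hat d=d$ and $\Delta(\hat{\mathcal S},B_0)\le\ell^Cn^{-1/2}$.*

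*Proof.* Consider the countably many functions $\theta(u)=P_u\psi_1(2^jT_i-q)$, with $q$ rational. Together they determine $P_u$. Suppose that, for some unit $v$, $\int(v^\top\nabla\phi_Q)\theta=0$ for all $Q$ and $\theta$.

The multilinear interpolants of a smooth function with compact support in $D$ are combinations of the $\phi_Q$, and their gradients converge in $L_1$. So each $\theta$ has weak derivative zero along $v$ in $D$, contrary to the hypothesis.

For $\Psi=\phi_Q\psi_1(2^jT_i-q)$, the map $t\mapsto M_t(\Psi)$ is continuously differentiable, with gradient $-2\int\theta\nabla\phi_Q$ at 0. By compactness of the sphere, there is a finite set of such atoms and their negatives with $\max M_t(\Psi)\ge c\|t\|$ for all small $t$. Apply Lemma 4.1 with $m=a=b=\mu=1$, and then Theorem 4.1. ∎

## 5. A lower bound for all estimators

We now ask how much is lost by not knowing the link. For $\beta\ge1$, let $\|\cdot\|_\beta$ be the Hölder norm on $\mathbb R^d$. It bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of order $\beta-\lceil\beta\rceil+1$ of the highest of these. Given a kernel $P$, define its neighborhood

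$$
\mathcal N_\beta(P,\rho)=\big\{\{P_{\Phi(u)}\}_u:\ \Phi:\mathbb R^d\to\mathbb R^d,\ \|\Phi-{\rm id}\|_\beta\le\rho\big\}.
$$

In the model $Y=g(U)+\varepsilon$, this replaces $g$ by $g\circ\Phi$ and leaves the error law unchanged. A lower bound over this neighborhood holds for every larger class.

In this section and the next, the $P_u$ have jointly measurable densities with respect to a $\sigma$-finite measure. We also assume:

(C3) *Tails and projections.* For some $c>0$, $Ee^{c\|X\|}<\infty$. The densities of $B^\top X$ are bounded uniformly over semiorthogonal $p\times d$ matrices $B$.

Every nonsingular normal law satisfies (C1) and (C3).

The usual reduction to a least favorable parametric submodel does not give a finite information bound here. We use two lemmas instead. The first reduces the comparison of two mixtures of samples to the prediction of a single observation. Its proof uses an interpolation and a Bessel inequality familiar from the analysis of Boolean functions [O'Donnell (2014)].

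**Lemma 5.1.** *Let $\eta$ be random, and let $\mathbb P_\eta^0,\mathbb P_\eta^1$ be two laws indexed by $\eta$. Given $\eta$, let $\mathcal D$ consist of $n$ observations from $\mathbb P^0_\eta$ and $n-1$ from $\mathbb P_\eta^1$, all independent. Put $\bar{\mathbb P}^j=E(\mathbb P_\eta^j|\mathcal D)$. Then*

$$
\big\|E(\mathbb P_\eta^0)^{\otimes n}-E(\mathbb P_\eta^1)^{\otimes n}\big\|_{\rm TV}\le4\{n\,EH^2(\bar{\mathbb P}^0,\bar{\mathbb P}^1)\}^{1/2}.
$$

*Proof.* Write $\bar H^2=EH^2(\bar{\mathbb P}^0,\bar{\mathbb P}^1)$. Given $\eta$, draw independent $O_i^j\sim\mathbb P_\eta^j$ for $i\le n$ and $j=0,1$. Let $S_1,\ldots,S_n$ be independent Bernoulli variables with mean $\tau$. For a test $\varphi$ with values in $[0,1]$, put

$$
\pi(\tau)=E\varphi(O_1^{S_1},\ldots,O_n^{S_n}).
$$

Let $f_i(o)$ be obtained by fixing the $i$th argument at $o$ and averaging over the $S$'s only, and put $d_i=f_i(O_i^1)-f_i(O_i^0)$. Then $\pi'(\tau)=\sum_iEd_i$. Bessel's inequality for the orthonormal variables $(S_i-\tau)/\{\tau(1-\tau)\}^{1/2}$ gives

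$$
\tau(1-\tau)\sum_id_i^2\le1/4 .
$$

Draw a further $O^*\sim\mathbb P_\eta^0$ and put $\tilde f_i=f_i-f_i(O^*)$. This function depends on the pairs other than the $i$th and on $O^*$, which together are distributed as $\mathcal D$. Conditioning on them gives $Ed_i=E(\bar{\mathbb P}^1-\bar{\mathbb P}^0)\tilde f_i$.

Conditional independence given $\eta$ gives $E\tilde f_i(O_i^1)^2=Ed_i^2$ and $E\tilde f_i(O_i^0)^2\le2Ed_i^2$. For any two laws,

$$
|(P'-P'')f|\le H(P',P'')\{2(P'+P'')f^2\}^{1/2}.
$$

Hence $|Ed_i|\le\bar H(6Ed_i^2)^{1/2}$, and

$$
|\pi'(\tau)|\le\bar H(6n)^{1/2}\{4\tau(1-\tau)\}^{-1/2}.
$$

Integrating over $\tau\in(0,1)$ gives $|\pi(1)-\pi(0)|\le4\sqrt n\,\bar H$. ∎

The second lemma shows that mixing smooths a singular family: the effect of a shift is controlled by a product of two squared Hellinger increments. It is a weighted form of Marchaud's inequality, which recovers first differences from second differences.

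**Lemma 5.2.** *Let $\{R_r:r\in\mathbb R\}$ be laws with jointly measurable densities, let $\varpi$ be a probability density on $\mathbb R$, and put $\bar R_s=\int R_{r+s}\varpi(r)\,dr$. Define*

$$
\mathcal E(s)=\int\{H^2(R_r,R_{r+s})+H^2(R_{r+s},R_{r+2s})\}\big\{\sqrt{\varpi(r+s)}-\sqrt{\varpi(r)}\big\}^2dr .
$$

*There is an absolute constant $C$ such that, for every $s$ and every integer $I\ge0$,*

$$
H(\bar R_s,\bar R_0)\le C\sum_{i=0}^I2^{-i}\mathcal E(2^is)^{1/2}+C2^{-I}H(\bar R_{2^Is},\bar R_0).
$$

*Proof.* Identify laws with their densities, and put, with $0/0=0$,

$$
e(z,s)=\frac{|\bar R_{z+s}-2\bar R_z+\bar R_{z-s}|}{(\bar R_{z+s}+2\bar R_z+\bar R_{z-s})^{1/2}} .
$$

For either choice of sign,

$$
\bar R_{z+s}\pm2\bar R_z+\bar R_{z-s}=\int(R_{r+z+s}\pm R_{r+z})\{\varpi(r)\pm\varpi(r+s)\}\,dr .
$$

Apply the Cauchy–Schwarz inequality in $r$, use $(x-x')^2/(x+x')\le2(\sqrt x-\sqrt{x'})^2$, and integrate over the response. This gives

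$$
\int\{e(0,s)^2+e(s,s)^2\}\le4\mathcal E(s). \tag{5.1}
$$

Now fix a value of the response. Write $s_i=2^is$, $x=\bar R_0$, $x_i=\bar R_{s_i}$ and $e_i=e(0,s_i)+e(s_i,s_i)$. We claim that

$$
|\sqrt{x_0}-\sqrt x|\le8\sum_{i=0}^I2^{-i}e_i+3\cdot2^{-I}|\sqrt{x_I}-\sqrt x|. \tag{5.2}
$$

Because $\bar R_{-s_i}\ge0$,

$$
x_i>4x\quad\text{implies}\quad e(0,s_i)\ge(x_i/6)^{1/2}. \tag{5.3}
$$

This proves (5.2) if $x_0>4x$. Otherwise we may assume $x>0$. Let $j\le I$ be the largest index with $x_0,\ldots,x_j\le4x$. Then

$$
x_0-x=2^{-j}(x_j-x)-\sum_{i<j}2^{-i-1}(x_{i+1}-2x_i+x).
$$

For $i<j$ we have $|x_{i+1}-2x_i+x|\le(13x)^{1/2}e_i$. If $j=I$, then $|x_j-x|\le3\sqrt x\,|\sqrt{x_I}-\sqrt x|$. If $j<I$, then (5.3) gives $|x_j-x|\le3x\le4\sqrt x\,e_{j+1}$. Since $|\sqrt{x_0}-\sqrt x|\le|x_0-x|/\sqrt x$, (5.2) follows.

Take $L_2$ norms in (5.2) and use (5.1). ∎

A *local modulus* of $P$ is a measurable function $\kappa(u,b)$, nondecreasing in $b\in[0,1]$, such that

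$$
H^2(P_u,P_{u'})\le\kappa(u,\|u-u'\|)\qquad\text{for }\|u-u'\|\le1 .
$$

Given $h>0$, put

$$
\Omega_j(b)=\int_{hj+[-3h,3h]^d}\kappa(u,b)\,du,\qquad j\in\mathbb Z^d .
$$

**Theorem 5.1.** *Assume (C3). There is $c_0=c_0(d,\beta)>0$ with the following property. Let $0<\rho\le1$, $0<h=h_n\le1$ and $a=c_0\rho h^\beta$. Put*

$$
J_n=\frac n{a^2}\sum_j\Omega_j(a)+\sup_{0<b\le a}\frac{n^2}{b^2}\sum_j\Omega_j(b)^2,
$$

*where the sums are over $\|hj\|\le2\ell^2$. If $10\ell^2\delta_n\le a$ and $\ell^2\delta_n\log(1/\delta_n)J_n^{1/2}\to0$, then*

$$
\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal S}}\ \sup_{\mathcal N_\beta(P,\rho),\,B_0}\Pr\{\Delta(\tilde{\mathcal S},B_0)\ge\delta_n\}\ge1/2 .
$$

*The infimum is over all estimators, which may use $P$, $\beta$, $d$ and the law of $X$.*

*Proof.* Write $\delta=\delta_n$. By (C3), conditioning each predictor on $\|X\|\le\ell^2$ changes the law of the sample by $o(1)$ and keeps the projected densities bounded. We work under this conditioning.

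*Two subspaces and a prior.* Fix $B_0$, a unit vector $v\in\mathbb R^d$, and a unit vector $w$ orthogonal to $\operatorname{span}(B_0)$. Let

$$
B_1=B_0+\{(\cos\vartheta-1)B_0v+(\sin\vartheta)w\}v^\top,\qquad\vartheta=\arcsin(2\delta).
$$

The two spans are at distance $2\delta$. Also $B_1^\top X=B_0^\top X+s(X)v$, with $|s(X)|\le3\ell^2\delta$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[-1,1]^d$ and to 0 outside $[-2,2]^d$. Put

$$
\Phi(u)=u+\eta(u)v,\qquad\eta(u)=\sum_{j\in\mathbb Z^d}\xi_j\,\chi(u/h-j),
$$

where the $\xi_j$ are independent with density $\varpi_0(r)=a^{-1}\cos^2\{\pi r/(2a)\}$ on $[-a,a]$. Choose $c_0$ so that, whenever all $|\xi_j|\le2a$, we have $\|\Phi-{\rm id}\|_\beta\le\rho$ and $|\eta|\le h$, and $\eta$ is $1/2$-Lipschitz. We also require $a\le h$.

Let $\mathbb P_\eta^i$ be the law of $(X,Y)$ with $Y|X\sim P_{\Phi(B_i^\top X)}$. No estimate is within less than $\delta$ of both spans. By Lemma 5.1, it suffices to show that $n\bar H^2\to0$, where $\bar H^2=EH^2(\bar{\mathbb P}^0,\bar{\mathbb P}^1)$.

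*Reduction to one coefficient.* Fix a new predictor $x$. Put $u=B_0^\top x$ and $u'=B_1^\top x$, and let $j$ be a lattice point nearest to $u/h$. Then $\chi(u/h-j)=\chi(u'/h-j)=1$. Consequently

$$
\Phi(u')=\Phi(u)+sv,\qquad|s|\le5\ell^2\delta,
$$

where $s$ does not depend on $\xi_j$.

By joint convexity of $H^2$, revealing all coefficients other than $\xi_j$ can only increase the expected squared distance between the two predictive laws at $x$. Condition on these coefficients. Write $\Phi_r$ for the map with $\xi_j=r$, put $R_r=P_{\Phi_r(u)}$, and let $\varpi$ be the posterior density of $\xi_j$. The two predictive laws are then $\bar R_0$ and $\bar R_s$ of Lemma 5.2.

Let $I$ be the largest integer with $2^I\cdot10\ell^2\delta\le a$, and put $b_i=2^{i-I}a$. For $0\le i\le I$,

$$
2|2^is|\le b_i,\qquad2^{-i}\le20\ell^2\delta/b_i. \tag{5.4}
$$

*Increments of the posterior.* Let $U_1,\ldots,U_{2n-1}$ be the indices of the observations in $\mathcal D$, each computed with its own $B_i$. Let $\mathcal L_r=\bigotimes_lP_{\Phi_r(U_l)}$. For $z=2^is$, Bayes' formula and integration over the responses in $\mathcal D$ give

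$$
\begin{aligned}
E\big\{\sqrt{\varpi(r+z)}-\sqrt{\varpi(r)}\big\}^2
&\le\big\{\sqrt{\varpi_0(r+z)}-\sqrt{\varpi_0(r)}\big\}^2+\sqrt{\varpi_0(r)\varpi_0(r+z)}\,H^2(\mathcal L_r,\mathcal L_{r+z})\\
&\le\frac Ca\,I(|r|\le2a)\Big\{\frac{b_i^2}{a^2}+\sum_l\kappa\{\Phi_r(U_l),b_i\}\,I(U_l\in C_j)\Big\},
\end{aligned}
$$

where $C_j=hj+[-2h,2h]^d$. The other factor in $\mathcal E(z)$ does not depend on $\mathcal D$. By (5.4) and the triangle inequality, it is at most $5\kappa\{\Phi_r(u),b_i\}$.

For $|r|\le2a$, the map $\Phi_r$ moves points by at most $h$, and on each line parallel to $v$ it is increasing with slope at least $1/2$. Hence

$$
\int_{C_j}\kappa\{\Phi_r(u),b\}\,du\le2\Omega_j(b).
$$

The $U_l$ and $u$ are independent of each other and of the coefficients, and they have bounded densities. Integrating over them and summing over $j$ gives

$$
E\,\mathcal E(2^is)\le C\sum_j\Omega_j(b_i)\{b_i^2/a^2+n\Omega_j(b_i)\}\le Cb_i^2J_n/n .
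$$

Similarly, by convexity,

$$
EH^2(\bar R_{2^Is},\bar R_0)\le E\int H^2(R_{r+2^Is},R_r)\,\varpi(r)\,dr\le C\sum_j\Omega_j(a)\le Cb_I^2J_n/n .
$$

Lemma 5.2, Minkowski's inequality and (5.4) now yield

$$
\sqrt n\,\bar H\le C(I+1)\,\ell^2\delta\,J_n^{1/2}.
$$

Since $I+1\le C\log(1/\delta)$, this tends to 0. ∎

## 6. Optimal rates

Throughout this section we assume (C1) and (C3).

**Definition 6.1.** We call $r_n$ the *optimal rate* at $P$, for smoothness $\beta$, if for every sufficiently small $\rho>0$ there is $C<\infty$ such that

$$
\sup_{\mathcal N_\beta(P,\rho),\,B_0}\Pr\{\hat d\ne d\ \text{ or }\ \Delta(\hat{\mathcal S},B_0)>r_n\ell^C\}\to0
$$

and

$$
\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal S}}\ \sup_{\mathcal N_\beta(P,\rho),\,B_0}\Pr\{\Delta(\tilde{\mathcal S},B_0)\ge r_n\ell^{-C}\}\ge1/2 .
$$

Here $\hat{\mathcal S}$ is the multiscale ensemble. Its competitors may know $P$, $\beta$, $d$ and the design, while it knows none of these.

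### 6.1. The rate formula

Let $0\le k\le d$, and let $\omega$ be continuous and nondecreasing, with

$$
\omega(b)\ge cb^2,\qquad\omega(b)/b\le C\omega(a)/a\qquad(0<b\le a\le1). \tag{6.1}
$$

Define $a_n$ and $r_n$ by (1.2). Then $c/n\le a_n\le n^{-c}$. The first condition below says that the Hellinger distance is at most $\omega$ and is spread over at least $k$ dimensions. The second says that atoms can detect it.

(H1) For $0<b\le h\le1$ and $R\ge1$, with $j$ ranging over $\|hj\|\le R$,
$$
\sum_j\Omega_j(b)\le CR^C\omega(b),\qquad\max_j\Omega_j(b)\le CR^Ch^k\omega(b).
$$

(H2) For some $\rho>0$, every kernel in $\mathcal N_\beta(P,\rho)$, every $a\le c$ and every $0<\|t\|\le ca$, there are $b\ge a$ and $\mu>0$ with
$$
\mu a^2/b^2\ge c\,a^{k/\beta}\omega(a)/\log(1/a),
$$
and at least $ca^{-k/\beta}$ atoms with disjoint cubes that satisfy (4.4). These atoms have degrees at most $C$ and size at most $a^{-C}$, and they use only the $T_i$ with $i\le C$.

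Under (H2), $\operatorname{span}(B_0)$ is the central subspace. Indeed, if $w$ is orthogonal to a dimension reduction subspace, then $M_t\equiv0$ for small multiples $t$ of $B_0^\top w$, which forces $B_0^\top w=0$.

**Theorem 6.1.** *Under (6.1), (H1) and (H2), the optimal rate at $P$ is $r_n=a_n^{1+k/(2\beta)}$.*

*Proof.* For the lower bound, take $h=a_n^{1/\beta}$ in Theorem 5.1. By (H1), (6.1) and the equation $nh^k\omega(a_n)=1$,

$$
J_n\le\ell^Ca_n^{-2}\{n\omega(a_n)+n^2h^k\omega(a_n)^2\}=2\ell^Cr_n^{-2}.
$$

So that theorem applies with $\delta_n$ equal to $r_n$ divided by a large power of $\ell$.

For the upper bound we first check (C2). Total variation is at most $H$, and $\Phi$ is bi-Lipschitz for small $\rho$. Hence, when $\|B-B'\|$ is small, the integral in (C2) is at most

$$
C\Big\{\int_{\|u\|\le C}\kappa(u,C\|B-B'\|)\,du\Big\}^{1/2}. \tag{6.2}
$$

By (H1) and (6.1), this is $O(\|B-B'\|^{1/2})$.

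By (6.1), we can take $a=a_n\ell^C$ with $Na^{k/\beta}\omega(a)\ge L^4$. Put $\delta_n=c\,a^{1+k/(2\beta)}$, and let $\delta_n/2\le\|t\|\le\delta_n$. The atoms in (H2) are admissible, and $N\mu a^2/b^2\ge L^3$. Lemma 4.1 gives

$$
\Gamma_n(t)\ge c\,a^{-k/\beta}\mu\delta_n^2/b^2\ge c\,\mu a^2/b^2\ge L^2/N .
$$

Theorem 4.1 completes the proof. ∎

### 6.2. Five models

Let $Y$ be real. The functions $g$ and $\sigma$ below are continuously differentiable, have polynomially bounded gradients, and have finite $\beta$-Hölder norms on bounded sets. Except in Example 6.2, $\varepsilon$ is independent of $X$.

**Example 6.1 (Log-concave errors).** Let $Y=g(U)+\varepsilon$, where $\varepsilon$ has any log-concave density $f$ and the gradients $\nabla g(u)$, $u\in D$, span $\mathbb R^d$. Put $\omega(b)=H^2\{f,f(\cdot-b)\}$ and $k=d$.

**Example 6.2 (Density jump).** Let $Y=g(U)+\varepsilon$, with $g$ as in Example 6.1, where $\varepsilon$ has conditional density $f(\cdot|U)$ given $X$. These densities vanish outside a fixed bounded interval, have uniformly bounded variation, and satisfy $|f(e|u)-f(e|u')|\le C\|u-u'\|$. For every $u$, $f(0+|u)\ne f(0-|u)$. Put $\omega(b)=b$ and $k=d$.

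**Example 6.3 (Vanishing variance).** Let $Y=g(U)+\sigma(U)\varepsilon$, with $\sigma(u)=u_d$ and $\varepsilon$ centered normal. The vectors $\nabla g(u)$ and $\nabla\sigma(u)$, for $u\in D$ with $\sigma(u)=0$, span $\mathbb R^d$. Put $\omega(b)=b$ and $k=d-1$. The first model in (1.1) is of this form, with $d=3$.

**Example 6.4 (Sharp boundary).** Let $P_u=P^+$ if $\sigma(u)>0$ and $P_u=P^-$ otherwise, where $P^+\ne P^-$. The zero set of $\sigma$ is nonempty and contained in $D$, and $\nabla\sigma\ne0$ on it. Put $\omega(b)=b$ and $k=d-1$.

**Example 6.5 (Pole).** Let $d=1$, $\beta\ge2$ and $Y=1/\sigma(U)+\varepsilon$, where $\sigma(u)$ is a positive multiple of $u$ and $\varepsilon$ is centered normal. Put $\omega(b)=b^{1/2}$ and $k=0$. The second model in (1.1) is of this form.

In Examples 6.3 and 6.5, we give $P_u$ an arbitrary fixed density on the null set $\sigma(u)=0$.

**Theorem 6.2.** *In each of Examples 6.1–6.5, the optimal rate is given by (1.2).*

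For log-concave errors we need to know that a single ramp captures almost all of the Hellinger distance. The analogous fact for indicator functions underlies Compton and Valiant (2025), who build on Pensia, Jog and Loh (2023). We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave.

**Lemma 6.1.** *In Example 6.1, $\omega$ is continuous, nondecreasing and satisfies (6.1). For every small $a$, there are $\psi\in\{\psi_1,\psi_2\}$, a power of two $b\in[a,a^{-C}]$, a number $|z|\le a^{-C}$, and $\tau>0$ with*

$$
\tau a^2/b^2\ge c\,\omega(a)/\log(1/a),
$$

*such that the following holds for $|s|\le b/2$. The monotone function $\theta(s)=E\psi\{(\varepsilon+s-z)/b\}$ satisfies $|\theta'(s)|\ge c\tau/b$, and*

$$
\Pr[\psi\{(\varepsilon+s-z)/b\}\ne0]\le C\tau .
$$

*Proof.* The affinity $1-\omega(b)/2=\int\{f(x)f(x-b)\}^{1/2}dx$ is continuous, even and log-concave in $b$. Its negative logarithm is thus convex, vanishes at 0, and is comparable to $\omega$ near 0. This gives monotonicity and the second part of (6.1). The first part follows from the triangle inequality, $\omega(1)\le\lceil1/b\rceil^2\omega(b)$.

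Let $\Lambda$ be the distribution function of $\varepsilon$, which is log-concave. Where $\Lambda(x)>0$, put $r(x)=1-\Lambda(x-a)/\Lambda(x)$. Log-concavity gives

$$
f(x'-a)f(x)\le f(x-a)f(x')\qquad(x'\le x).
$$

Integrating over $x'$ yields $f(x-a)\ge\{1-r(x)\}f(x)$.

After replacing $\varepsilon$ by $-\varepsilon$ if necessary, which exchanges $\psi_1$ and $\psi_2$, the set $\{f(x)\ge f(x-a)\}$ carries at least half of $\omega(a)$. With $W=\sup r^2\Lambda$, it follows that

$$
\omega(a)/2\le\int r^2\,d\Lambda\le\int_0^1\min(1,W/x)\,dx=W\log(e/W).
$$

Since $\omega(a)\ge ca^2$, we obtain $W\ge c\,\omega(a)/\log(1/a)$.

Choose $z$ with $r(z)^2\Lambda(z)\ge W/2$. If $r(z)>1/2$, increase $z$ until $r(z)=1/2$. In either case $r=r(z)\le1/2$ and $\tau=\Lambda(z)$ satisfy $r^2\tau\ge W/8$. Let $b$ be the power of two in $[4a/r,8a/r)$, and take $\psi=\psi_2$. Concavity of $\log\Lambda$ gives

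$$
\Lambda(z-b/2)\le\tau(1-r)^{b/(2a)}\le e^{-2}\tau,\qquad\Lambda(z+3b/2)\le\tau(1-r)^{-3b/(2a)}\le4^{12}\tau .
$$

For $|s|\le b/2$ we have $|\theta'(s)|\ge\{\Lambda(z)-\Lambda(z-b/2)\}/(2b)$, and the probability in the statement is at most $\Lambda(z+3b/2)$.

Finally, $\Pr(z-a<\varepsilon\le z)=r\tau\ge ca^3$. This bounds $b$ and, by Markov's inequality, $|z|$. ∎

*Proof of Theorem 6.2.* For Examples 6.1–6.4 we verify (H1) and (H2) and apply Theorem 6.1.

*Condition (H1).* In Examples 6.1 and 6.2 we can take

$$
\kappa(u,b)=C(1+\|u\|)^C\omega(b).
$$

In the first case this follows from the triangle inequality. In the second, $H^2$ is at most the $L_1$ distance, which is $O\{(1+\|u\|)^Cb\}$ by the variation and Lipschitz conditions.

In Example 6.3, the formula for the Hellinger distance between normal laws allows

$$
\kappa(u,b)=C(1+\|u\|)^C\min(1,b^2/u_d^2),
$$

and the last factor has integral $4b$ over $u_d$.

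In Example 6.4, take $\kappa(u,b)=2$ within distance $b$ of the zero set of $\sigma$, and 0 elsewhere. That zero set is a compact $C^1$ hypersurface. Its $b$-neighborhood has volume $O(b)$, of which $O(h^{d-1}b)$ lies in any cube of side $6h$. In all four cases (H1) follows by integration.

*Preparations for (H2).* Let $v=t/\|t\|$. There is a point $u_v\in D$ at which $v^\top\nabla g$ or $v^\top\nabla\sigma$ is nonzero. In Examples 6.3 and 6.4 we take it on the zero set of $\sigma$; in Example 6.4 a maximizer of $v^\top u$ on that set will do. By compactness of the sphere, finitely many points serve for all $v$, with the directional derivative at least $c$ in absolute value.

From now on $g$, $\sigma$ and $f(e|\cdot)$ denote their compositions with $\Phi$. Fix a small constant $\gamma>0$. Choose a small ball $D_v\subset D$ about $u_v$, and then $\rho$, so that on $D_v$ each of $g,\sigma$ differs from its original linearization at $u_v$ by a $\gamma$-Lipschitz function. All cubes below lie in the concentric ball of half the radius.

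Take $h\asymp a^{1/\beta}$, a power of two with a sufficiently small constant, and let $\|t\|\le ca$ with $c$ sufficiently small. On each cube $Q$, the Taylor polynomials $q_g,q_\sigma$ of degree $\lceil\beta\rceil-1$ have bounded gradients and satisfy

$$
|g(u+t')-q_g(u)|\le\gamma a/4,\qquad|\sigma(u+t')-q_\sigma(u)|\le\gamma a/4,\qquad t'\in\{0,\pm t\}. \tag{6.3}
$$

Since $h\ge ca$, all the atoms below are $C/a$-Lipschitz in $u$, and their size is at most $a^{-C}$. We choose their signs to make $M_t$ positive.

In Examples 6.3 and 6.4, $\sigma$ is monotone and bi-Lipschitz along lines in $D_v$ parallel to its original gradient. For small $|z|$, the level set $\{\sigma=z\}$ is therefore a Lipschitz graph passing near $u_v$. So there are at least $ch^{1-d}$ disjoint cubes whose centers are within $h/2$ of it in each coordinate. For each of them, Fubini's theorem gives

$$
\int\phi_Q\,I(|\sigma-z|\le x)\asymp\int_QI(|\sigma-z|\le x)\asymp xh^{d-1},\qquad0<x\le Ch. \tag{6.4}
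$$

*Example 6.1.* Take $\psi,b,z,\tau$ from Lemma 6.1. On $ch^{-d}$ disjoint cubes use

$$
\Psi=\pm\phi_Q(u)\,\psi[\{y-z-q_g(u)\}/b].
$$

Under $P_{u\pm t}$ the second factor has mean $\theta(s_\pm)$, where $s_\pm=g(u\pm t)-q_g(u)$. By (6.3), $|s_\pm|\le b/2$. The difference $s_+-s_-$ has constant sign and magnitude at least $c\|t\|$. Lemma 6.1 now gives (4.4) and (H2), with $\mu=h^d\tau$.

In the next three examples, $b$ is the power of two in $[a,2a)$.

*Example 6.2.* On $ch^{-d}$ disjoint cubes use

$$
\Psi=\pm\phi_Q(u)\,\psi_3[\{y-q_g(u)\}/b].
$$

Replacing $f(\cdot|u\pm t)$ by $f(\cdot|u)$ changes the mean of the second factor by $O(b\|t\|)$. For $|s|\le\gamma b$,

$$
\frac d{ds}\int\psi_3\{(e+s)/b\}f(e|u)\,de=f(0-|u)-f(0+|u)+O(\gamma)+o(1)
$$

as $b\to0$. By the Lipschitz condition and compactness, the remainder is uniform in $u$, and the jump has constant sign and is bounded away from zero on $D_v$. Hence $M_t(\Psi)\ge ch^d\|t\|$, and (H2) holds with $\mu=h^db$.

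*Example 6.3.* On the cubes of (6.4) with $z=b$, use

$$
\Psi=\pm\phi_Q(u)\,\psi_3\Big\{\frac{q_\sigma(u)-b}{\gamma b}\Big\}\,\psi\Big\{\frac{y-q_g(u)}b\Big\}.
$$

Let $\theta(x,s)=E\psi(x+s\varepsilon)$, which is smooth near $(0,1)$. Under $P_{u\pm t}$, the last factor has mean $\theta$ evaluated at

$$
\big(\{g(u\pm t)-q_g(u)\}/b,\ \sigma(u\pm t)/b\big).
$$

On the support of the first two factors, these points are within $O(\gamma)$ of $(0,1)$.

By symmetry, $\nabla\theta(0,1)$ is a nonzero multiple of $(1,0)$ for $\psi=\psi_1$, and of $(0,1)$ for $\psi=\psi_3$. Take $\psi_1$ if it is the directional derivative of $g$ that is at least $c$ in absolute value, and $\psi_3$ otherwise. For small $\gamma$, the difference of the two means has constant sign and magnitude at least $c\|t\|/b$. The middle factor is at least $1/2$ where $|\sigma-b|\le\gamma b/4$, and it vanishes where $|\sigma-b|>2\gamma b$. By (6.4), (H2) holds with $\mu=h^{d-1}b$.

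*Example 6.4.* Fix a ramp $f_0(y)=\psi_1(2^jy-q)$ with $P^+f_0\ne P^-f_0$. On the cubes of (6.4) with $z=0$, use

$$
\Psi=\pm\phi_Q(u)\,\psi_3\{q_\sigma(u)/b\}\,f_0(y).
$$

The difference $I\{\sigma(u+t)>0\}-I\{\sigma(u-t)>0\}$ has constant sign. It is nonzero where $|\sigma(u)|<c\|t\|$, and there the middle factor is at least $1/2$. By (6.4), $M_t(\Psi)\ge ch^{d-1}\|t\|$, and (H2) holds with $\mu=h^{d-1}b$.

*Example 6.5.* Here (6.1) fails, and we argue directly. The original kernel has the local modulus $\kappa(u,b)=C\min(1,b^2/u^4)$, whose integral is $O(b^{1/2})$. This gives (C2), by (6.2).

For the lower bound, keep this kernel fixed and use the two matrices and the conditioning from the proof of Theorem 5.1. The two sample laws have squared Hellinger distance $O\{n(\ell^2\delta)^{1/2}\}$, which tends to 0 for $\delta=n^{-2}\ell^{-3}$.

For the upper bound, note that the composed function $\sigma$ has a zero $u_0$ near 0, and a Lipschitz derivative bounded away from zero. Let $q$ be its tangent line at $u_0$. Let $h$ be the power of two in $[L^3/N,2L^3/N)$, take a cube $Q\ni u_0$, and put

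$$
\Psi=\pm\phi_Q(u)\,\psi_1[\{T_2(y)-q(u)\}/h^2].
$$

Let $\delta_n=C_1h^2$ and $\delta_n/2\le|t|\le\delta_n$. Since $1/Y=\sigma/(1+\sigma\varepsilon)$, for $u\in Q$ we have, with $P_{u\pm t}$-probability at least $0.9$,

$$
|1/Y-q(u)-\{\sigma(u\pm t)-\sigma(u)\}|\le Ch^2,
$$

where $C$ does not depend on $C_1$. For large $C_1$, the ramp therefore equals 1 with probability at least $0.9$ under one of the two laws, and 0 with probability at least $0.9$ under the other. Thus $M_t(\Psi)\ge0.8h$.

Lemma 4.1, with $m=1$, $a=b=|t|$ and $\mu=h$, gives $\Gamma_n(t)\ge ch\ge L^2/N$. By Theorem 4.1 the error is at most $2\delta_n\le n^{-2}\ell^C$. ∎

## 7. Discussion

The gain supplies the kind of criterion that Yin and Li (2011) asked for. It depends only on the conditional distribution, it compares different families on one scale, and it can be estimated. Maximizing it selects the transformations and their number together. In the models of Section 6, the selected ensemble is as accurate as any estimator, up to logarithmic factors.

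Formula (1.2) has a simple reading. On a cube of side $h=a_n^{1/\beta}$, the data locate the conditional distribution to accuracy $a_n$. There are $h^{-k}$ informative cubes, and averaging over them improves this to $a_nh^{k/2}$. When $\omega(b)\asymp b^2$, both $\beta$ and $k$ cancel and the root-$n$ rate appears. When $\omega(b)\asymp b^\alpha$ with $1\le\alpha<2$ and $k>0$, the rate lies strictly between $n^{-1/2}$ and the parametric rate $n^{-1/\alpha}$.

The results have three limitations.

- The estimator is a theoretical construction. It searches very large finite sets and discards part of the sample, and we have made no attempt to reduce the logarithmic factors. We do not claim that it improves on existing methods at practical sample sizes.
- Condition (C1) requires smoothness that grows with $p$. We have not determined the rates under rougher designs.
- Apart from Example 6.5, we match the two bounds only under (6.1), which excludes singularities stronger than a jump, such as error densities with power-law poles. Theorems 4.1 and 5.1 still apply there, but we have not shown that they meet.

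## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72**.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Dalalyan, A., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9**.

Fertl, L. and Bura, E. (2022). The ensemble conditional variance estimator for sufficient dimension reduction. *Electron. J. Stat.* **16**.

Gutmann, M. U. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *J. Mach. Learn. Res.* **13**.

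Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. In *Conference on Learning Theory*.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Kübler, J. M., Jitkrittum, W., Schölkopf, B. and Muandet, K. (2022). A witness two-sample test. In *Artificial Intelligence and Statistics*. arXiv:2102.05573.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**.

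Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* **52**.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* **41** 250–268.

Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* **56**.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

Pensia, A., Jog, V. and Loh, P.-L. (2023). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23**.

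Tang, Y. and Li, B. (2024). Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961.

Wang, H. and Xia, Y. (2008). Sliced regression for dimension reduction. *J. Amer. Statist. Assoc.* **103**.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* **35**.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B* **64**.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* **39** 3392–3416.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhang, Q., Xue, L. and Li, B. (2024). Dimension reduction for Fréchet regression. *J. Amer. Statist. Assoc.* **119**.

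Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* **101**.
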